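# Undoing Edge Reversals in a Minimal I-Map Class Can Take Nearly Factorially Many Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Forbes showed that a Bayesian network structure on $n$ variables can be turned into any of its minimal I-maps by at most $\binom n2$ edge reversals, and proposed learning by undoing reversals within the class of minimal I-maps. We show that, from a worst-case start, the shortest such route to the sparsest structure can have $(n!)^{1-o(1)}$ steps, which is the largest possible exponent. The same bound holds for the search depth of greedy sparsest-permutation algorithms, on a distribution for which unbounded search succeeds from every start. The corresponding reachability problems are PSPACE-complete. Our distributions are strictly positive and unfaithful, and each variable is a tuple of polynomially many bits.

## 1 Introduction

Each ordering of the variables of a strictly positive distribution determines a Bayesian network structure, its minimal I-map for that ordering. Some orderings give far fewer edges than others. Structure learning can therefore be treated as the gradual improvement of an ordering, an approach taken by Bouckaert [2].

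Forbes [5] arranged the equivalence classes of minimal I-maps in a partial order, with sparser structures higher up. His *ForwardExchange* algorithm moves from any structure to any one below it in at most $\binom n2$ edge reversals. His learning algorithm climbs by the opposite operation, *unreversal*, and settles for any maximal element. He assumes that maximal elements differ little in their numbers of edges.

We ask whether these results can be strengthened to give a short climb to the *sparsest* structure. We prove three negative answers. Throughout, logarithms are to base 2 and

$$L(n)=\left(\frac{n}{\log^3 n}\right)^{n}=(n!)^{1-o(1)}.$$

1. The sparsest structure can lie above the start, be reachable by unreversals and have $4n-10$ edges, while fewer than $L(n)$ unreversals reach only graphs that are complete except for a matching (Theorem 3).
2. In a second example the same obstacle remains when a step may move any variable to any position, and may pass to any equivalent minimal I-map, provided the number of edges does not rise. Here the sparsest structure is reachable from every start (Theorem 4).
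3. For models given by a DAG with grouped and hidden nodes, deciding whether such searches can succeed is PSPACE-complete (Theorem 5).

There are at most $n!$ minimal I-maps, so the first two bounds are tight up to a factor $(\log n)^{3n}$. They concern a worst-case starting ordering. The distributions are not faithful to any DAG on the $n$ variables, and each variable consists of polynomially many bits.

The closest later work is that of Solus, Wang and Uhler [15], which builds on Mohammadi et al. [10], and that of Lam, Andrews and Ramsey [7]. The Triangle SP algorithm of [15] moves by unreversals. Edge SP [15] and GRaSP [7] allow further moves and are correct under assumptions weaker than faithfulness. Lam et al. obtain their guarantees with search depth $n!$, and Theorem 4 shows that nearly this depth is necessary.

Earlier negative results give NP-hardness [4] and exponential lower bounds on the number of independence tests [18]. They do not bound the length of a successful walk, for which we know of no earlier superpolynomial lower bound. Counting tests cannot give a factorial bound, since dynamic programming over subsets, as in [14], finds a sparsest structure with $O(n^22^n)$ tests. The shortest successful walk can thus be far longer than an entire exact computation.

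In Section 3 we show how to embed a puzzle about chains of sets in a minimal I-map class. In Section 4 we derive the three results. The appendices contain the two underlying constructions.

## 2 Preliminaries

Let $U$ be a set of $n$ variables. We write $I(x,K,y)$ when $x$ and $y$ are independent given $K\subseteq U\setminus\{x,y\}$. Every dependency model $M$ below is that of a strictly positive distribution.

In an ordering $\theta$, the *context* of a pair $\{x,y\}$ is the set of other variables that precede the later of the two. The *boundary DAG* $\mathcal G_\theta$ joins each pair in the direction of $\theta$, unless the pair is independent given its context. In that case the pair is *missing*.

The DAG $\mathcal G_\theta$ is an I-map of $M$, and it is a subgraph of every I-map that has $\theta$ as a topological sort [11]. Hence the *minimal I-map class* $\mathcal M(M)$ consists exactly of the boundary DAGs. Verma and Pearl [16] proved that equivalence of DAGs, written $\approx$, amounts to equality of skeletons and v-structures.

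We say that $\mathcal G'$ lies *above* $\mathcal G$ if every d-separation of $\mathcal G$ holds in $\mathcal G'$. On $\mathcal M(M)$ this is Forbes's order. Indeed, $\mathcal G$ is then a minimal I-map of $\mathcal G'$, because any I-map of $\mathcal G'$ is an I-map of $M$.

An *edge reversal* turns $x\to y$ round, when this creates no cycle, and gives each endpoint the other's remaining parents. At most $\binom n2$ reversals turn a DAG into any one of its minimal I-maps [5]. Matzkevich and Abramson [8] gave related procedures, which Peña [12] corrected and proved. An edge $x\to y$ is *covered* if the parents of $y$ are exactly $x$ and the parents of $x$.

We consider three ways of moving in $\mathcal M(M)$. An *exchange* transposes two consecutive variables of an ordering.

**Unreversal.** If $x$ immediately precedes $y$ in $\theta$, and $x\to y$ is covered in $\mathcal G_\theta$, exchange the two and take the new boundary DAG. The result is a subgraph of the equivalent DAG obtained by reversing the edge, so it lies above $\mathcal G_\theta$.

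**Exchange walk.** This is a sequence of exchanges along which the number of edges of the boundary DAG never rises. Edge SP repeatedly searches for an exchange walk that lowers this number.

**Relocation.** This leads from $\mathcal G$ to $\mathcal G'$ if $\mathcal G'$ has no more edges than $\mathcal G$, and $\mathcal G\approx\mathcal G_\theta$ and $\mathcal G'\approx\mathcal G_{\theta'}$ for some $\theta,\theta'$ that differ by removing one variable and reinserting it anywhere. Unreversals and the steps of exchange walks are relocations.

A *presentation* is a DAG in which some nodes are labelled by variables, with each variable labelling at least one node. It defines a model by d-separation, where a variable stands for the set of its nodes.

Meek [9] proved that, for any DAG with binary nodes, almost all parameter values give a faithful distribution. Choose a strictly positive one, sum out the unlabelled nodes, and regard each variable as the tuple of its nodes. This shows that every presented model is the model of a strictly positive distribution. Its independencies can be decided in time polynomial in the size of the presentation.

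## 3 Minimal I-Map Classes Built from Puzzles

We begin with the combinatorial object to be embedded.

**Definition 1** *A* puzzle *consists of a finite set $X$, families $\mathcal A_1,\dots,\mathcal A_r$ of subsets of $X$, and two distinct configurations $P$ and $Q$. A* configuration *is a chain $A_1\subseteq\dots\subseteq A_r$ with $A_l\in\mathcal A_l$. For $i<j$, no member of $\mathcal A_j$ may be contained in a member of $\mathcal A_i$.*

A *jump* leads from one configuration to another by replacing one $A_l$ with a subset or a superset. A *move* is a jump that adds or removes a single element. The *depth* $\Delta$ is the least number of jumps from $P$ to a configuration in which $A_l=Q_l$ for at least one $l$.

For $J\subseteq\{1,\dots,r\}$, a chain $(A_l)_{l\in J}$ with $A_l\in\mathcal A_l$ is *solvable* if it extends to a configuration from which moves lead to $Q$. The following theorem, proved in Appendix A, supplies very deep puzzles.

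**Theorem 1** *For $m\ge2$ and even $r\ge2$ there is a puzzle with $|X|=m+O(r\log m)$ and $\Delta\ge(r+1)^{m-1}$ in which every such chain is solvable. Membership in each $\mathcal A_l$ is expressed by a Boolean formula of size polynomial in $m$ and $r$.*

Given any puzzle, introduce a *marker pair* $\{a_l,b_l\}$ for each $l$, and put

$$B=X\cup\{a_1,b_1,\dots,a_r,b_r\},\qquad S=\{s_1,s_2\},\qquad C=\{c_1,c_2\},\qquad U=B\cup S\cup C.$$

Call $K\subseteq U$ *open* if $S\subseteq K$ and $K\cap C=\emptyset$. Call it *$l$-safe* if at least one of the following holds:

- (S1) $K\cap X\in\mathcal A_l$, $\ C\subseteq K$ and $K\cap S=\emptyset$.
- (S2) $K\cap X=Q_l$, and $K$ contains $C$ or contains $S$.

We use two models. In the first, leaving the safe sets produces an unwanted independency. In the second, it destroys a wanted one. The proof that they exist is in Appendix B.

**Theorem 2** *There are presented models $M_1$ and $M_2$ in which $I(x,K,y)$ holds exactly when $x,y\in B$ and either*

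- *$K$ is open, or*
- *$\{x,y\}=\{a_l,b_l\}$ for some $l$, the set $K$ meets $C$, and $K$ is not $l$-safe (for $M_1$) or is $l$-safe (for $M_2$).*

*The presentations can be computed in polynomial time from $X$, $Q$ and Boolean formulas for the $\mathcal A_l$.*

Write $K_l(\theta)$ for the context of $\{a_l,b_l\}$, and put $A_l(\theta)=K_l(\theta)\cap X$ and $A(\theta)=(A_l(\theta))_l$. An ordering is *safe* if every $K_l(\theta)$ is $l$-safe. It is *ready* if both members of $S$ precede both members of $C$.

In either model, let $\mathcal G_0$ and $\mathcal G^*$ be the boundary DAGs of

$$\theta_0=\langle C,\ P_1,a_1,b_1,\ P_2\setminus P_1,a_2,b_2,\ \dots,\ a_r,b_r,\ X\setminus P_r,\ S\rangle\quad\text{and}\quad\theta^*=\langle S,B,C\rangle,$$

where each set is listed in a fixed order. The ordering $\theta_0$ is safe and not ready, and $A(\theta_0)=P$. The first lemma describes the DAGs that can occur.

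**Lemma 1** *The following hold in both models.*

*(a) $\mathcal G^*$ has $4n-10$ edges, and every minimal I-map not equivalent to it has more. Its class is a maximal element.*

*(b) If $\theta$ is not ready, only marker pairs are missing from $\mathcal G_\theta$.*

*(c) If only marker pairs are missing from $\mathcal G_\theta$, and $\{a_l,b_l\}$ is one of them, then $K_l(\theta)$ is the unique set that d-separates $a_l$ from $b_l$ in $\mathcal G_\theta$.*

*(d) If $a_l$ and $b_l$ are d-separated in $\mathcal G_\theta$ by a set that meets $C$ and does not contain $S$, then $\theta$ is not ready.*

*Proof.* (a) Every boundary DAG joins all pairs not contained in $B$. There are $\binom n2-\binom{n-4}2=4n-10$ of these, and $\mathcal G^*$ joins no others.

Suppose $\mathcal G_\theta$ has no edge within $B$. Since $|B|\ge3$, the last member of $B$ forms a non-marker pair with an earlier one. That pair has an open context, so $C$ follows all of $B$. The context of the first two members of $B$ therefore misses $C$, and so must also be open. Thus both members of $C$ are colliders for every pair in $B$, and neither member of $S$ is a collider for any. Hence $\mathcal G_\theta\approx\mathcal G^*$. Maximality follows because a DAG above $\mathcal G^*$ has no edge within $B$.

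(b) Only a ready ordering can have an open context.

(c) The set $K_l(\theta)$ is the parent set of the later marker, so it separates the pair. Every other variable $v$ is adjacent to both markers, and is a collider on $a_l-v-b_l$ exactly when $v\notin K_l(\theta)$. A separator must contain all these non-colliders and none of these colliders.

(d) Let the separator contain $c\in C$ and omit $s\in S$. Both are adjacent to both markers, so $c$ is a non-collider and $s$ is a collider between them. Thus $c$ precedes the later marker and $s$ follows it. ∎

The next lemma passes from orderings to configurations.

**Lemma 2** *(a) If $K_l(\theta)$ is $l$-safe for all $l\in J$, the sets $A_l(\theta)\in\mathcal A_l$ increase strictly with $l\in J$. In particular, $A(\theta)$ is a configuration when $\theta$ is safe.*

*(b) If $\theta$ is safe and ready, then $A(\theta)=Q$.*

*(c) If two safe orderings differ by reinserting one variable, their configurations are at most $r$ jumps apart.*

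*Proof.* The sets $A_l(\theta)$ are initial segments of one ordering of $X$, so they are comparable. Definition 1 then gives (a). No context of a ready ordering satisfies (S1), which gives (b).

For (c), moving a member of $S\cup C$ changes no $A_l$. Moving a marker can only replace one $A_l$ by a comparable set. Moving $x\in X$ either adds $x$ to some of the sets or removes it from some. So we may name the configurations $A$ and $A'$ with $A_l\subseteq A'_l$ for all $l$. Replacing $A_l$ by $A'_l$ for $l=r,r-1,\dots,1$ keeps a configuration at every stage. ∎

Conversely, moves of the puzzle can be carried out by exchanges.

**Lemma 3** *Suppose $K_l(\theta)$ is $l$-safe for $l\in J$, and $(A_l(\theta))_{l\in J}$ is solvable. Slide $C$ to the front and then $S$ to the back. Further exchanges within $B$ then achieve $A_l=Q_l$ for all $l\in J$. Every $K_l$ with $l\in J$ is $l$-safe throughout.*

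*Proof.* The two slides change no $A_l$. They preserve (S1), and they preserve (S2) because $C$ is moved first.

Now follow a solution of an extending configuration, ignoring moves at indices outside $J$. Let $e_l$ be the later marker of pair $l$. By Lemma 2(a), the $e_l$ with $l\in J$ occur in order of index.

Suppose a move adds $x$ to $A_l$. Then $x$ follows $e_l$. It already lies in every $A_j$ with $j>l$, so no $e_j$ with $j\in J$ lies between $e_l$ and $x$. Slide $x$ to just before $e_l$. Among the indices in $J$, this changes only $A_l$. If the move removes $x$, then $x$ lies in no $A_j$ with $j<l$, and we slide it to just after $e_l$. Condition (S1) holds for $l\in J$ during all these exchanges. ∎

We can now determine what unreversals achieve in the first model.

**Lemma 4** *In $M_1$ the DAG $\mathcal G_0$ is complete, and the following hold.*

*(a) If moves lead from $P$ to $Q$, then unreversals lead from $\mathcal G_0$ to $\mathcal G^*$.*

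*(b) If unreversals lead from $\mathcal G_0$ to a DAG equivalent to $\mathcal G^*$, then jumps lead from $P$ to $Q$.*

*(c) Only marker pairs are missing from any DAG reached from $\mathcal G_0$ by fewer than $\Delta/r$ unreversals.*

*Proof.* A safe ordering in which no pair within $B$ has an open context gives a complete DAG. A complete DAG has one topological sort, and its unreversals are exactly the exchanges in that sort.

(a) Apply Lemma 3 to $\theta_0$ with $J=\{1,\dots,r\}$. Then slide $S$ to the front, and then $c_2$ to the back. All these orderings are safe and have $c_1$ ahead of $B$, so their DAGs are complete.

Finally slide $c_1$ through $B$. At each stage the missing pairs are exactly the pairs within $B$ that precede $c_1$. Both $c_1$ and its successor therefore have all their predecessors as parents, and the edge between them is covered. Every exchange is thus an unreversal, and the last DAG is $\mathcal G^*$.

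(b), (c) Consider $k$ unreversals from $\mathcal G_0$. While the ordering is safe and not ready, the DAG is complete and the next step is an exchange. If this lasts to the end, there is nothing to prove. Otherwise let $\theta_t$, with $1\le t\le k$, be the first ordering that is ready or not safe.

Suppose $\theta_t$ is ready. The last exchange was then between a member of $C$ and a member of $S$, and it changed no $K_l$. So $\theta_t$ is safe. By Lemma 2, $Q$ is at most $rt$ jumps from $P$. Hence the conclusion of (b) holds and $k\ge\Delta/r$.

Suppose instead that $\theta_t$ is not ready and that $K=K_l(\theta_t)$ is not $l$-safe. In $\theta_{t-1}$, either both members of $C$ precede the later marker, or some member of $C$ precedes a member of $S$ which precedes that marker. In both cases $K$ still meets $C$ after one exchange. So the pair $\{a_l,b_l\}$ is missing, and $K$ d-separates it. The same separation holds in all later DAGs, since unreversals go upwards. It fails in $\mathcal G^*$, so the class of $\mathcal G^*$ is never reached. This proves (b).

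If moreover $k<\Delta/r$, then $A_l(\theta_{t-1})\ne Q_l$ by Lemma 2(c). So $K_l(\theta_{t-1})$ satisfies (S1), and $K$ contains at most one member of $S$. Parts (d) and (b) of Lemma 1 now apply to every DAG from step $t$ onwards. ∎

The second model constrains the more general operation of relocation.

**Lemma 5** *In $M_2$ the pairs missing from $\mathcal G_0$ are exactly the $r$ marker pairs, and the following hold.*

*(a) The class of $\mathcal G_0$ is a maximal element.*

*(b) If $k$ relocations lead from $\mathcal G_0$ to a DAG with a different skeleton, then at most $rk$ jumps lead from $P$ to $Q$.*

*(c) Let $\mathcal G_\theta\not\approx\mathcal G^*$, and let $J$ be the set of $l$ for which $K_l(\theta)$ is $l$-safe and meets $C$. If $(A_l(\theta))_{l\in J}$ is solvable, some exchange walk from $\theta$ lowers the number of edges.*

*Proof.* The description of $\mathcal G_0$ is immediate from Theorem 2.

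(a) Let $\mathcal G_\theta$ lie above $\mathcal G_0$. It separates each marker pair by $K_l(\theta_0)$. By parts (d) and (b) of Lemma 1, it has the skeleton of $\mathcal G_0$. By part (c), $K_l(\theta)=K_l(\theta_0)$ for all $l$, so it also has the same v-structures.

(b) We show by induction that, up to the first occurrence of $Q$, the DAG after $i$ relocations is equivalent to some $\mathcal G_\theta$ with these properties: $\theta$ is safe, exactly the marker pairs are missing, and $A(\theta)$ is at most $ri$ jumps from $P$.

Suppose this holds and $A(\theta)\ne Q$. The next relocation takes some $\theta'$ with $\mathcal G_{\theta'}\approx\mathcal G_\theta$ and reinserts a variable, giving $\theta''$. By Lemma 1(c), $K_l(\theta')=K_l(\theta)$ for every $l$. At least one of these sets satisfies (S1), so in $\theta'$ both members of $C$ precede both members of $S$.

One reinsertion cannot make such an ordering ready. Hence only marker pairs are missing from $\mathcal G_{\theta''}$. The number of edges has not risen, so all $r$ are missing, and $\theta''$ is safe. Lemma 2(c) completes the induction. The skeleton therefore cannot change before $Q$ occurs.

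(c) We give exchanges from $\theta$ during which every pair missing from $\mathcal G_\theta$ stays missing. These pairs are the marker pairs indexed by $J$ and the pairs within $B$ that have open contexts.

If $\theta$ is not ready, there are no open contexts, and we first apply Lemma 3. The sets $K_l$ with $l\in J$ stay $l$-safe and continue to meet $C$. If $\theta$ is ready, then (S2) already holds for all $l\in J$.

In both cases we now have $A_l=Q_l$ for $l\in J$. Slide $S$ to the front, and afterwards $C$ to the back. Open contexts of pairs within $B$ stay open. Each $K_l$ with $l\in J$ satisfies (S2), and it meets $C$ until it becomes open.

The number of edges never exceeds its initial value, and it ends at $4n-10$, which is smaller. Stopping at the first decrease gives the required exchange walk. ∎

## 4 Applications

The first two applications use the puzzle of Theorem 1. Given a large $n$, take $r=2\lceil n/\log^2n\rceil$ and the largest $m$ for which $|X|+2r+4\le n$. Pad $X$ with elements that belong to no member of any $\mathcal A_l$, so that $|U|=n$. Then $m=n-O(n/\log n)$, and

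$$\log(\Delta/r)\ \ge\ (m-2)\log(r+1)\ \ge\ n\log n-2n\log\log n-O(n).$$

Hence $\Delta/r\ge L(n)$ for all large $n$. By Theorems 1 and 2, both models have presentations of size polynomial in $n$.

### 4.1 Undoing Edge Reversals

The first application shows that the short downward route of *ForwardExchange* has no upward counterpart within the class.

**Theorem 3** *For every large $n$ there is a strictly positive distribution on $n$ variables, with a presentation of polynomial size, that has minimal I-maps $\mathcal G_0$ and $\mathcal G^*$ with the following properties.*

1. *$\mathcal G^*$ has $4n-10$ edges and is, up to equivalence, the unique sparsest minimal I-map. It lies above $\mathcal G_0$, and at most $\binom n2$ edge reversals turn it into $\mathcal G_0$.*
2. *Some sequence of unreversals leads from $\mathcal G_0$ to $\mathcal G^*$.*
3. *Every DAG reached from $\mathcal G_0$ by fewer than $L(n)$ unreversals is complete except for a matching.*

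*Proof.* Take $M_1$. The DAG $\mathcal G_0$ is complete, so it lies below $\mathcal G^*$ and is a minimal I-map of it. Part 1 follows from Lemma 1(a) and the bound on reversals quoted in Section 2. Parts 2 and 3 are Lemma 4(a) and (c). ∎

If an edge reversal joins two members of $\mathcal M(M)$, its opposite is an unreversal. So a sequence of reversals from $\mathcal G^*$ to $\mathcal G_0$ that stays in $\mathcal M(M_1)$ also needs at least $L(n)$ steps. The route taken by *ForwardExchange* is short only because it leaves the class.

The restriction to the class is essential. If non-minimal I-maps and freely chosen edge deletions are allowed, Chickering's theorem [3] gives an upward route of length $O(n^2)$. Also, Theorem 3 is not a bound on the running time of Forbes's *FindMaximal*, which may stop at a dense maximal element.

### 4.2 The Depth of Greedy Search

A natural way to escape a poor maximal element is to allow sideways steps. The following theorem shows that these can always succeed and yet take nearly factorial time to make any progress.

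**Theorem 4** *For every large $n$ there is a strictly positive distribution on $n$ variables, with a presentation of polynomial size, that has the following properties.*

1. *The sparsest minimal I-map $\mathcal G^*$ has $4n-10$ edges and is unique up to equivalence.*
2. *From every ordering, some exchange walk reaches the class of $\mathcal G^*$.*
3. *Some maximal element contains a DAG $\mathcal G_0$ that is complete except for a matching, and every DAG reached from $\mathcal G_0$ by fewer than $L(n)$ relocations has the skeleton of $\mathcal G_0$.*

*Proof.* Take $M_2$. Part 1 is Lemma 1(a). Every chain of the puzzle is solvable, so repeated use of Lemma 5(c) gives part 2. Part 3 follows from Lemma 5(a) and (b), since $Q$ is at least $\Delta$ jumps from $P$. ∎

In particular, two maximal elements can have linearly and quadratically many edges, contrary to the assumption in [5]. That gap alone is easy to obtain, as the two minimal triangulations of $K_{2,n-2}$ show. The content of the theorem is the distance between the two.

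**Corollary 1** *On this distribution, the oracle versions of Edge SP, GRaSP$_1$ and GRaSP$_2$ with unbounded depth return the class of $\mathcal G^*$ from every start. From $\theta_0$, with any depth bound below $L(n)$, they return a DAG with at least $\binom n2-n/2$ edges.*

*Proof.* For Edge SP both claims follow from Theorem 4. Lam et al. [7] show that unbounded GRaSP$_1$ is equivalent to Edge SP. GRaSP$_2$ runs GRaSP$_1$ first and never increases the number of edges. This gives the first claim.

GRaSP moves by *tucks*, and continues only from orderings with no more edges than before. The tuck of $x\to y$ replaces the segment from $x$ to $y$ by $\langle\gamma,y,x,\gamma'\rangle$. Here $\gamma$ lists the intermediate ancestors of $y$, and $\gamma'$ lists the other intermediate variables, each in their original order.

In a DAG that is complete except for a matching, $\gamma'$ is empty or consists of a non-neighbour of $y$ standing immediately before it. Exchanging that variable with $y$ leaves the DAG unchanged, and the tuck then just reinserts $x$ after $y$. By induction and part 3 of Theorem 4, every tuck followed within the depth bound is a relocation and preserves the skeleton. ∎

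### 4.3 Deciding Reachability

Our last application uses a different puzzle. In *shortest path reconfiguration* we are given two shortest paths between the same two vertices of an unweighted graph. We must decide whether one can be changed into the other, one vertex at a time, through shortest paths. Kamiński, Medvedev and Milanič [6] showed that exponentially many changes can be needed, and Bonsma [1] proved the problem PSPACE-complete.

**Theorem 5** *Given a presentation and an ordering $\theta$, each of the following questions is PSPACE-complete.*

1. *Do unreversals lead from $\mathcal G_\theta$ to a sparsest minimal I-map?*
2. *Does some exchange walk from $\theta$ lower the number of edges?*
3. *Do relocations lead from $\mathcal G_\theta$ to a DAG with fewer edges?*

*The first remains hard when the sparsest class is unique and lies above $\mathcal G_\theta$.*

*Proof.* Boundary DAGs, covered edges and equivalence can be computed in polynomial time. The least number of edges can be found in polynomial space by listing the orderings. A walk can be guessed one step at a time, so Savitch's theorem places all three questions in PSPACE.

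For hardness, take an instance of shortest path reconfiguration with distinct paths of length $r+1$. For $1\le l\le r$, let $V_l$ be the set of vertices at distance $l$ from the source that lie on a shortest path. Put $V_0=\emptyset$ and $X=V_1\cup\dots\cup V_r$. Let $\mathcal A_l$ consist of the sets

$$V_1\cup\dots\cup V_{l-2}\cup N_l\cup T_l,\qquad N_l\subseteq V_{l-1},\quad\emptyset\ne T_l\subseteq V_l,$$

in which every vertex of $N_l$ is adjacent to every vertex of $T_l$. Membership is a conjunction of $O(|X|^2)$ clauses. Members of $\mathcal A_j$ meet $V_j$ and members of earlier families do not, as Definition 1 requires.

Such sets form a chain exactly when $T_{l-1}\subseteq N_l$ for all $l\ge2$. A path with interior vertices $v_1,\dots,v_r$ is encoded by $T_l=\{v_l\}$, $N_1=\emptyset$ and $N_l=\{v_{l-1}\}$ for $l\ge2$. Let $P$ and $Q$ encode the two given paths.

Replacing $v_l$ by $v'$ takes four moves: add $v'$ to $N_{l+1}$, add it to $T_l$, remove $v_l$ from $T_l$, and remove it from $N_{l+1}$. When $l=r$, the first and last are omitted.

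Conversely, in any configuration $T_1\times\dots\times T_r$ is a nonempty set of shortest paths, all reachable from one another. Configurations one jump apart have nested products. So the instance is positive if and only if moves lead from $P$ to $Q$, and this holds if and only if jumps do.

Take $\theta=\theta_0$. Lemmas 1(a) and 4 for $M_1$ give the hardness of question 1. Lemma 5(b) and (c) for $M_2$ give that of questions 2 and 3. ∎

## 5 Conclusion

We have shown that the two directions of travel in Forbes's partial order can differ almost as much as counting permits. Descending takes at most $\binom n2$ edge reversals, while climbing back within the minimal I-map class can take $(n!)^{1-o(1)}$ unreversals. Searches with sideways steps have the same worst case, even on distributions for which they are correct. For presented models, predicting whether these searches succeed is PSPACE-complete.

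Our constructions use large state spaces and a specially chosen start. We do not know whether similar bounds hold for binary or scalar Gaussian variables, or for a random starting ordering.

## Appendix A

We prove Theorem 1. The puzzle runs through the classical reflected Gray code in base $r+1$, in the manner of the Tower of Hanoi. The task is to enforce the rules of that code when each family $\mathcal A_l$ sees only one set of the chain, using few extra elements.

**Discs.** Place discs $1,\dots,m$ on pegs $0,\dots,r$. Disc $d$ may pass between pegs $l-1$ and $l$ under this rule:

> All smaller discs are on peg $0$ if $l$ is even, and all are on peg $r$ if $l$ is odd.

The resulting graph on placements is a path through all $(r+1)^m$ of them, from "all on $r$" to "all on $0$". This is clear for $m=1$. For larger $m$, each position of disc $m$ gives a copy of the path for the smaller discs. Copies $l$ and $l-1$ are joined by one edge, at their "all on $0$" ends for even $l$ and at their "all on $r$" ends for odd $l$. Since $r$ is even, the claim follows.

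For example, with $m=r=2$ and the larger disc written first, the path is

$$22,\ 21,\ 20,\ 10,\ 11,\ 12,\ 02,\ 01,\ 00.$$

Starting from "all on $r$", at least $(r+1)^{m-1}$ transfers are needed to move disc $m$ at all.

**Tokens.** The rule refers to the extreme pegs, so we add tokens that carry this information along the chain. Let $k=\lceil\log m\rceil$. Let $Z$ consist of the discs, $k$ *left tokens* and $k$ *right tokens*. The tokens of each kind have weights $1,2,\dots,2^{k-1}$.

For $D\subseteq Z$, let $\lambda(D)$ be the total weight of the left tokens outside $D$, and let $\rho(D)$ be that of the right tokens in $D$. Call $D$ *admissible* if it contains every disc $d\le\lambda(D)$ and no disc $d\le\rho(D)$.

For admissible sets $D,D'$ that differ in one element, write $D\sim_lD'$ if that element is

- a token, or
- a disc $d$, with $\lambda(D)\ge d-1$ if $l$ is even and $\rho(D)\ge d-1$ if $l$ is odd.

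A *position* is a chain $D_1\subseteq\dots\subseteq D_r$ of admissible sets. A *step* leads to another position by replacing one $D_l$ with some $D'\sim_lD_l$. Disc $d$ is regarded as standing on peg $|\{l:d\notin D_l\}|$.

Every step that transfers a disc obeys the rule. A step at index $l$ carries its disc $d$ between pegs $l-1$ and $l$. If $l$ is even, then $\lambda(D_1)\ge\lambda(D_l)\ge d-1$, so all smaller discs lie in $D_1$ and stand on peg $0$. If $l$ is odd, then $\rho(D_r)\ge d-1$, so they lie outside $D_r$ and stand on peg $r$.

All positions are connected by steps. Say that the tokens are *home* if the left tokens lie in every $D_l$ and the right tokens lie in none. To bring them home, add left tokens in decreasing order of $l$ and remove right tokens in increasing order. This only lowers $\lambda$ and $\rho$, so admissibility is kept.

From home, any transfer of a disc $d$ allowed by the rule can be made. For even $l$, remove left tokens of total weight $d-1$ from $D_1,\dots,D_r$ in turn. For odd $l$, add right tokens of that weight to $D_r,\dots,D_1$ in turn. The rule ensures that the sets stay admissible. Transfer the disc and bring the tokens home again.

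**Registers.** A puzzle restricts sets, and cannot restrict steps directly. We encode $\sim_l$ in a short register, using Hamming's device of a syndrome that identifies a single changed element.

Let $q=\lceil\log(|Z|+2)\rceil$. Give the elements of $Z$ distinct labels in $\mathbb F_2^q$, and let $\chi(D)$ be the sum of the labels in $D$. Choose distinct $q$-bit words $g(0),\dots,g(|Z|+1)$ such that consecutive words differ in one bit. For admissible $D$, define

$$R_l(D)=\begin{cases}\{(\chi(D),0)\}&\text{if }|D|\text{ is even},\\[2pt] (\mathbb F_2^q\times\{1\})\cup\{(\chi(D'),0):D'\sim_lD\}&\text{if }|D|\text{ is odd},\end{cases}$$

$$W_l(D)=R_l(D)\times\{g(|D|),\,g(|D|+1)\}.$$

Each $W_l(D)$ is a nonempty set of words of length $h=2q+1$, connected under changes of one bit. For admissible $D\subsetneq D'$,

$$W_l(D)\cap W_l(D')\ne\emptyset\iff D\sim_lD'.\tag{1}$$

To see this, note that the second factors meet exactly when $|D'|=|D|+1$. In that case call the odd set $O$ and the even set $E$. The first factors meet exactly when $\chi(E)=\chi(E')$ for some $E'\sim_lO$. Both $E$ and $E'$ differ from $O$ in one element, and the labels are distinct, so this equality means $E=E'$.

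For each $l$ take a new set $Y_l=\{y_{l,i,b}:1\le i\le h,\ b\in\{0,1\}\}$, and encode a word $w$ as $[w]=\{y_{l,i,w_i}:1\le i\le h\}$. A *value for $D$* at index $l$ is a set $[w]\cup[w']$, where $w,w'\in W_l(D)$ are equal or differ in one bit.

The values for $D$ are connected by adding and removing single elements. Also, $[u]\subseteq[w]\cup[w']$ forces $u\in\{w,w'\}$. So if a value for $D$ is comparable with a value for $D'$, then $W_l(D)$ meets $W_l(D')$.

**The puzzle.** Put $X=Z\cup Y_1\cup\dots\cup Y_r$, which has $m+O(r\log m)$ elements, and

$$\mathcal A_l=\{D\cup Y_1\cup\dots\cup Y_{l-1}\cup V:\ D\text{ admissible},\ V\text{ a value for }D\text{ at index }l\}.$$

Members of $\mathcal A_j$ meet $Y_j$, while members of earlier families do not. A choice of one member from each family is a configuration exactly when its $Z$-parts form a position. Let $P$ and $Q$ be configurations with the tokens home, and with all discs on peg $r$ and on peg $0$ respectively.

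By (1) and the remark on comparable values, a jump either leaves the position unchanged or makes one step. If $A_l=Q_l$ for some $l$, then disc $m$ has left peg $r$. Hence $\Delta\ge(r+1)^{m-1}$.

Configurations with the same position are connected by moves within the registers. By (1), any step can be made by first bringing its register to a value common to the two sets. So all configurations are connected by moves.

A chain indexed by a nonempty $J$ extends to a configuration. At each other index, copy the $Z$-part from the nearest smaller index in $J$, or from $\min J$ if there is none, and choose any value. The empty chain extends to $P$. Thus every chain is solvable.

Finally we bound the formulas. There are $O(m^2)$ possible sets of tokens. Once that set is fixed, admissibility of $D$ is a conjunction of literals or is false, and so is the condition $D\sim_lD\,\triangle\,\{z\}$ for a given $z$. Symmetric Boolean functions have formulas of polynomial size [17], which covers the conditions $|D|=j$ and each bit of $\chi(D)$. The condition $w\in W_l(D)$ is a disjunction of polynomially many conjunctions of these. There are at most $(h+1)2^h=O(m^2\log m)$ candidate values, so membership in $\mathcal A_l$ has a formula of polynomial size. ∎

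## Appendix B

We prove Theorem 2. Let $\varphi_l(K)$ say that $K$ is $l$-safe (for $M_1$) or that it is not (for $M_2$). Write $\varphi_l$ using AND, OR and the literals $w\in K$ and $w\notin K$, for $w\in X\cup S\cup C$.

The presentation is the disjoint union of the components below. Each occurrence of a variable denotes a new node with that label, and $\circ$ denotes an unlabelled node.

1. For each pair $\{x,y\}\not\subseteq B$, the edge $x\to y$.
2. For each pair $\{x,y\}\subseteq B$ and each $s\in S$, the path $x\to c_1\to c_2\to s\to y$.
3. For each non-marker pair $\{x,y\}\subseteq B$ and each $c\in C$, the path $x\to c\leftarrow y$.
4. For each $l$ and each $c\in C$, a network for $\varphi_l$ with two terminals, built as follows.

The network is Shannon's series–parallel circuit [13], with paths in place of switches. The literals $w\notin K$ and $w\in K$ are represented respectively by

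$$\circ\to c\leftarrow w\to c\leftarrow\circ\qquad\text{and}\qquad\circ\to c\leftarrow\circ\to w\leftarrow\circ\to c\leftarrow\circ,$$

with the two ends as terminals. AND joins networks in series and OR joins them in parallel, by identifying terminals. The two terminals of the whole network are labelled $a_l$ and $b_l$.

Every node of this network is a source or a sink. A path is therefore active given $K$ exactly when all its interior sinks, and none of its interior sources, have labels in $K$. By induction on the formula, the terminals are d-connected exactly when $c\in K$ and $\varphi_l(K)$ holds. Moreover, every path between two nodes with labels in $B$ passes through a sink labelled $c$.

Now consider $I(x,K,y)$. If $\{x,y\}\not\subseteq B$, it fails by a component of type 1. For $x,y\in B$ there are three cases.

- **$K$ is open.** Paths of type 2 are blocked at $s$. In types 3 and 4, every path from $x$ to $y$ is blocked at a sink labelled by a member of $C$. The independency holds.
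- **$K$ misses $C$ and is not open.** Some $s\in S$ lies outside $K$, so a path of type 2 is active. The independency fails.
- **$K$ meets $C$.** A non-marker pair is connected by a component of type 3. For $\{a_l,b_l\}$, the only components containing both labels are its paths of type 2, which are blocked, and the two networks for $\varphi_l$. The independency holds exactly when $\varphi_l(K)$ is false.

These are the independencies required, and the construction takes polynomial time. ∎
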